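\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\win}{win}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\Nm}{Nm}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

\title{On a multiplayer game on graphs of given density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Several players stand on the vertices of a copy of a graph $H$ inside a known graph $G$. Each of them sees only where the others are, and whoever speaks first has to name their own position. G\"unther and Musta\c{t}\u{a} showed that two players on an edge can always succeed exactly if $G$ is a forest, and they asked about general $H$. We study how well the players can do if $G$ has $N$ vertices and at least $pN^2/2$ edges, where $p\le 1/2$. Let $H$ be bipartite, without isolated vertices and of maximum degree $\Delta$. If only one class of $H$ contains vertices of degree $\Delta$, then the winning probability that can be guaranteed on the best such $G$ has order $\min\{1,1/(Np^\Delta)\}$. If the degrees in the other class are at most $\Delta-2$, and $p\to0$ and $Np^\Delta/\log N\to\infty$, we also find the constant: no graph is asymptotically easier for the players than the random graph. Without any condition on the two classes, a graph on which they can always succeed has $O(N^{2-1/(\Delta+1)})$ edges. For $\Delta\ge3$ and $\Delta$-regular $H$ of large girth, there are such graphs with $\Omega(N^{2-1/(\Delta-1)})$ edges. The method also gives an extension of F\"uredi's bound on bipartite Tur\'an numbers.
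\end{abstract}

\raggedbottom
\setlength{\parindent}{0pt}
\setlength{\parskip}{1ex}

\section{Introduction}\label{sec:intro}

\subsection{The game}\label{ssec:game}

In a classical puzzle, two people wear consecutive positive integers on their foreheads. They cannot talk, but one of them eventually deduces their own number from the length of the silence \cite{CP77,EGS81}. G\"unther and Musta\c{t}\u{a} \cite{GM13} replaced the two integers by the ends of an edge of a finite graph $G$. They proved that, for every edge, one of the players can find their position if and only if $G$ is a forest, even if the players may agree on a strategy beforehand. In their last section they proposed the game in which $n$ players occupy a copy of a known graph $H$ in $G$.

This is the game we consider. Everybody knows $G$, $H$ and who plays which vertex of $H$, and sees the positions of all the other players. In each time step a player either keeps silent or names a vertex. The players win if the first vertex to be named is the position of the speaker. Where they cannot win with certainty, they may use a random strategy. We write $\val_H(G)$ for the winning probability that they can guarantee against every placement.

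The forest theorem says that two players can cope only with few edges. We ask how many edges $n$ players can cope with, how fast their chances decrease beyond that point, and which graphs of a given density are the easiest ones. There is a natural candidate. In a random graph with $N$ vertices and density $p$, a player who sees $\Delta$ neighbours is left with about $Np^\Delta$ possible positions. The difficulty is to exclude that some carefully designed graph forces its copies of $H$ to be much more rigid than this.

\subsection{Background}\label{ssec:background}

Games with many players go back to Conway and Paterson \cite{CP77}, whose players know a short list of possible values for the sum of their numbers. The termination of such games was studied further in \cite{EGS81,LMS89}. In hat guessing on graphs, see for example \cite{ABST20}, the graph describes who sees whom. Here everybody sees everybody else, and the graphs describe which assignments are possible.

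The closest earlier results belong to extremal graph theory. Let $\ex(N,H)$ be the largest number of edges of an $N$-vertex graph without a copy of $H$. F\"uredi \cite{F91} and Alon, Krivelevich and Sudakov \cite{AKS03} proved that $\ex(N,H)=O(N^{2-1/r})$ if $H$ is bipartite and the degrees in one class are at most $r$. To defeat the players, one needs a whole family of copies in which every vertex can be exchanged while the others stay in place. Gao, Janzer, Liu and Xu \cite{GJLX23} call such families \emph{rich}. They found them for even cycles and for the inner vertices of paths in all graphs with $CN^{3/2}$ edges, and used them to embed grids and cylinders. Wang and Yang \cite{WY26} developed an embedding theorem of this kind based on trees.

The proofs in \cite{GJLX23} compare the number of copies of $H$ with the number of copies of $H-v$, and they use that paths and even cycles are at least about as frequent as in a random graph. For general bipartite $H$, this counting statement is Sidorenko's conjecture, to which a counterexample has been announced \cite{O26}. We avoid counting and construct a random copy of $H$ in which no vertex can be predicted from the others. The way we sample it is a form of dependent random choice, close to the constructions of Conlon, Fox and Sudakov \cite{CFS10} and of Szegedy \cite{S14}. The new point is that it hides the vertices of \emph{both} classes at the same time.

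\subsection{Organization of the paper}\label{ssec:organization}

In Section~\ref{sec:simple} we define strategies, identify the obstruction that takes the place of a cycle, and give general bounds for $\val_H(G)$.

Section~\ref{sec:density} contains the main results. Let $H$ be a fixed bipartite graph without isolated vertices, let $\alpha\le\beta=\Delta$ be the maximum degrees in its two classes, and let $m$ be the number of vertices of degree $\Delta$. For $0<p\le1/2$, let $\val_H(N,p)$ be the maximum of $\val_H(G)$ over all graphs with $N$ vertices and at least $pN^2/2$ edges. In Theorem~\ref{thm:order} we show that
\[
\val_H(N,p)=\Theta\left(\min\left\{1,\frac1{Np^\Delta}\right\}\right)\qquad\text{if }\alpha<\beta .
\]
In Theorem~\ref{thm:sharp} we show that
\[
\val_H(N,p)=(1+o(1))\frac{m}{Np^\Delta}\qquad\text{if }\alpha\le\beta-2,\quad p\to0,\quad \frac{Np^\Delta}{\log N}\to\infty,
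\]
and that the random graph attains this value. No further assumption on the structure of $H$ is needed. We do not settle the case $\alpha=\beta$, where our general bounds differ by a factor of order up to $1/p$.

In Section~\ref{sec:certain} we return to the setting of \cite{GM13}, in which the players must never fail. For every bipartite $H$ they can achieve this only on graphs with $O(N^{2-1/(\Delta+1)})$ edges. If $\Delta\ge3$ and $H$ is $\Delta$-regular of large girth, they can achieve it on some graphs with $\Omega(N^{2-1/(\Delta-1)})$ edges (Theorem~\ref{thm:winnable}). We also obtain rich families for every bipartite $H$, and with them an extension of F\"uredi's theorem (Theorem~\ref{thm:rich}). Some open questions are collected in Section~\ref{sec:future}.

\section{Multiplayer game on simple graphs}\label{sec:simple}

Throughout, $H$ is a fixed simple graph with $n$ vertices, none of them isolated, and $G=(V,E)$ is a simple graph with $N\ge2$ vertices. We identify the players with the vertices of $H$. We write $\Delta$ for the maximum degree of $H$ and $m$ for the number of players of degree $\Delta$. The \emph{density} of $G$ is $2e(G)/N^2$. Implicit constants may depend on $H$.

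A \emph{placement} is an injective homomorphism $x=(x_v)_{v\in V(H)}$ from $H$ to $G$. The \emph{view} $x_{-v}$ of player $v$ is the restriction of $x$ to the other players. Until somebody speaks, a player knows only their view and the time.

\begin{definition}
A \emph{strategy} assigns to each player and each view a time in $\{1,2,\ldots,\infty\}$ and a guess in $V$. It \emph{wins} on a placement if the earliest of the $n$ times is finite and all players with this time guess their positions correctly. The \emph{value} $\val_H(G)$ is the largest $\gamma\in[0,1]$ such that some probability distribution on strategies wins on each placement with probability at least $\gamma$. We call $G$ \emph{winnable} if $\val_H(G)=1$, that is, if a single strategy wins on all placements.
\end{definition}

In particular, a graph without any placement is winnable.

\subsection{Strategy}\label{ssec:strategy}

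\begin{definition}
A \emph{stalemate} is a non-empty set $\mathcal S$ of placements such that for every $x\in\mathcal S$ and every player $v$, some member of $\mathcal S$ differs from $x$ exactly at $v$. Passing to such a member is called a \emph{move} of $v$.
\end{definition}

The following lemma is the argument of \cite[Section~2]{GM13}, written for $n$ players.

\begin{lemma}\label{lem:stalemate}
A graph is winnable if and only if it has no stalemate. In this case there is a winning strategy for which the time of the announcement tells all players their positions.
\end{lemma}

\begin{proof}
Suppose that a strategy wins on all members of a stalemate $\mathcal S$. Choose $x\in\mathcal S$ for which the announcement comes earliest, and let $v$ be a speaker. Let $x'\in\mathcal S$ arise from $x$ by a move of $v$. In $x'$ nobody speaks earlier, and $v$ has the same view. So $v$ names $x_v\neq x'_v$, a contradiction.

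If there is no stalemate, we can list all placements as $x^1,x^2,\ldots$ in such a way that each $x^i$ has a player $v_i$ whose view occurs in no later placement. At time $i$, player $v_i$ names $x^i_{v_i}$ if they have this view. On the placement $x^j$ nobody speaks before time $j$, and the announcement at time $j$ is correct.
\end{proof}

\begin{example}
For $H=K_2$, the edges used by a stalemate form a graph of minimum degree at least $2$, and the placements on a cycle form a stalemate. This is the forest theorem.

For general $H$, let $H[2]$ arise by replacing each vertex by two vertices and each edge by a $K_{2,2}$. The $2^n$ natural placements in $H[2]$ form a stalemate. Hence the largest number $\win_H(N)$ of edges of a winnable graph on $N$ vertices satisfies
\begin{equation}\label{eq:blowup}
\ex(N,H)\le\win_H(N)\le\ex(N,H[2]).
\end{equation}
If $H$ is not bipartite, the two bounds agree asymptotically by the Erd\H{o}s--Stone theorem. We will therefore concentrate on bipartite $H$.
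\end{example}

\subsection{How much is silence worth?}\label{ssec:silence}

For a random placement $x$, let
\[
\gamma_v(x):=\max_f\ \Pr\bigl(x_v=f(x_{-v})\bigr),
\]
where $f$ runs over all functions from views to $V$. This is the chance of player $v$ acting alone.

\begin{lemma}\label{lem:sum}
Every random placement $x$ satisfies $\val_H(G)\le\sum_v\gamma_v(x)$.
\end{lemma}

\begin{proof}
A fixed strategy wins only if the guess of some player is correct, so it wins on $x$ with probability at most $\sum_v\gamma_v(x)$. Now average over the strategy.
\end{proof}

The converse is less clear, because a wrong guess ends the game before the next player can try. By waiting for random times, the players can nevertheless add up their chances.

\begin{lemma}\label{lem:clocks}
Suppose that any $\Delta$ distinct vertices of $G$ have at most $k$ common neighbours, where $k\ge1$. Then
\[
\val_H(G)\ge m\int_0^1\frac{s^{m-1}}{1+(k-1)s^{m-1}}\,ds .
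\]
The right-hand side is at least $1/k$, and it is $(1-o(1))m/k$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Only the $m$ players of degree $\Delta$ will speak. By a \emph{situation} we mean such a player together with a view. Every placement belongs to $m$ situations, and every situation contains at most $k$ placements. Give all situations independent clocks, uniform in $[0,1]$, and let their ranks be the speaking times. Assign each placement to the earliest of its situations. In each situation, choose one of the assigned placements uniformly and let the player guess accordingly. If there is none, the player keeps silent.

The players win on $x$ if $x$ is chosen in the situation to which it is assigned. Fix a player $v$ of degree $\Delta$ and condition on the clock of $(v,x_{-v})$ being $1-s$. Then $x$ is assigned to this situation with probability $s^{m-1}$. Condition on this as well. Any other placement in the situation differs from $x$ at $v$, so its remaining $m-1$ situations are different from those of $x$. It is therefore assigned to $(v,x_{-v})$ with conditional probability $s^{m-1}$. By Jensen's inequality, $x$ is chosen with conditional probability at least $1/(1+(k-1)s^{m-1})$. Integrating over $s$ and summing over $v$ gives the bound.

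The denominator is at most $k$, which gives the estimate $1/k$. Finally, $k$ times the integrand is at most $1$ and tends to $1$ for each $s>0$, so the last claim follows by dominated convergence.
\end{proof}

\section{Multiplayer game on graphs of given density}\label{sec:density}

From now on, $H$ is bipartite with classes $A$ and $B$. We denote the maximum degrees in $A$ and $B$ by $\alpha$ and $\beta$, respectively.

\subsection{Hiding the players}\label{ssec:hiding}

Let $K\ge1$, and let $\pi$ be a probability distribution on a set $Y\subseteq V$ of vertices of degree at least $N/K$. For $y\in Y$, put $P(y,w):=1/\deg(y)$ if $w$ is adjacent to $y$, and $P(y,w):=0$ otherwise. Thus $P(y,w)\le K/N$. For a tuple $z=(z_1,\ldots,z_j)\in V^j$ with $j\ge0$, define
\[
Z(z):=\sum_{y\in Y}\pi(y)\prod_{i=1}^jP(y,z_i)
\qquad\text{and, if }Z(z)>0,\qquad
Q(y\mid z):=\frac{\pi(y)}{Z(z)}\prod_{i=1}^jP(y,z_i).
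\]
So $Z$ is the law of $j$ independent uniform neighbours of a $\pi$-random vertex, and $Q$ is the conditional law of that vertex given these neighbours. Neither depends on the order of the entries of $z$. We also put
\begin{equation}\label{eq:g}
g_j:=\sum_{z\in V^j}\ \max_{y\in Y}\ \pi(y)\prod_{i=1}^jP(y,z_i)\ \le\ N^j\max_{y\in Y}\frac{\pi(y)}{\deg(y)^j}.
\end{equation}
Moving the sum over the last entry inside the maximum shows that $g_{j+1}\ge g_j$.

We now place the players in three steps.
\begin{enumerate}
\item Choose an auxiliary vertex $t$ according to $\pi$.
\item Choose the positions $x_a$, $a\in A$, independently and uniformly among the neighbours of $t$.
\item For $b\in B$, let $z_b$ be the tuple of the positions of the neighbours of $b$. Choose the positions $x_b$, $b\in B$, independently according to $Q(\,\cdot\mid z_b)$.
\end{enumerate}
Since $Q(y\mid z)>0$ only if $y$ is adjacent to all entries of $z$, the result $x$ is a homomorphism from $H$ to $G$.

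\begin{lemma}\label{lem:hiding}
For every $\eta\in(0,1)$ there is an event $\mathcal E$ on which $x$ is injective, such that
\[
\Pr(\mathcal E)\ge1-\eta\,e(H)-n^2\left(g_\beta+\frac KN\right),
\]
and such that for every player $v$ of degree $j$ and every function $f$,
\[
\Pr\bigl(\mathcal E\text{ and }x_v=f(x_{-v})\bigr)\le
\begin{cases}
g_j&\text{if }v\in B,\\[0.5ex]
\eta^{-j}K^{j+1}/N&\text{if }v\in A.
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $b\in B$ have degree $j$. Given all the other positions, $x_b$ has law $Q(\,\cdot\mid z_b)$. The tuple $z_b$ has law $Z$. Hence
\[
\Pr\bigl(x_b=f(x_{-b})\bigr)\le\sum_{z\in V^j,\ Z(z)>0}Z(z)\max_yQ(y\mid z)=g_j .
\]
In particular, $x_b$ coincides with the position of another given player with probability at most $g_\beta$. Two players in $A$ coincide with probability at most $K/N$. So $x$ fails to be injective with probability at most $n^2(g_\beta+K/N)$.

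For an edge $ab$ of $H$ with $a\in A$, let $z_{ab}$ be the tuple $z_b$ with the entry of $a$ left out. Call the edge \emph{good} if
\begin{equation}\label{eq:good}
Z(z_{ab},x_a)\ge\frac\eta N\,Z(z_{ab}).
\end{equation}
The conditional probability of $x_a=w$, given only $z_{ab}$, is $Z(z_{ab},w)/Z(z_{ab})$. There are $N$ vertices $w$, so \eqref{eq:good} fails with probability at most $\eta$. Let $\mathcal E$ be the event that $x$ is injective and all edges are good. It has the stated probability.

Whenever \eqref{eq:good} holds, we have for all $y\in Y$
\begin{equation}\label{eq:bayes}
Q(y\mid z_{ab},x_a)=Q(y\mid z_{ab})\,P(y,x_a)\,\frac{Z(z_{ab})}{Z(z_{ab},x_a)}\le\frac K\eta\,Q(y\mid z_{ab}).
\end{equation}
The right-hand side does not depend on $x_a$.

Now let $a\in A$ have the neighbours $b_1,\ldots,b_j$. Condition on $t$ and on the positions of all players other than $a,b_1,\ldots,b_j$. This fixes the tuples $z_{ab_i}$. By construction, the conditional probability that $x_a=w$ and $x_{b_i}=y_i$ for all $i$ is zero if $P(t,w)=0$, and otherwise it equals
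\[
P(t,w)\prod_{i=1}^jQ(y_i\mid z_{ab_i},w).
\]
For outcomes in $\mathcal E$, inequality \eqref{eq:bayes} bounds this by
\[
\frac KN\left(\frac K\eta\right)^j\prod_{i=1}^jQ(y_i\mid z_{ab_i}).
\]
For each choice of $y_1,\ldots,y_j$ the view of $a$ is fixed, so only one value of $w$ agrees with the guess. Summing the last expression over $y_1,\ldots,y_j$ gives $\eta^{-j}K^{j+1}/N$.
\end{proof}

A player in $A$ thus gains a factor $K/\eta$ from each neighbour and one further factor $K$ from $t$, however large $H$ is. This leads to the following notion.

\begin{definition}
Let $r\ge\beta$ be an integer. A player is \emph{$r$-mobile} if they belong to $B$ or have degree less than $r$.
\end{definition}

\begin{proposition}\label{prop:mobile}
For every integer $r\ge\beta$ there is a constant $C_0=C_0(H,r)\ge1$ with the following property. If $G$ has density at least $p>0$ and $Np^r\ge C_0$, then there is a random placement $x$ with $\gamma_v(x)\le C_0/(Np^r)$ for all $r$-mobile players $v$.
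\end{proposition}

\begin{proof}
Let $K:=2/p$, and let $Y$ be the set of all vertices of degree at least $N/K$. Their degrees sum to at least $pN^2/2=N^2/K$, so
\[
S:=\sum_{y\in Y}\deg(y)^r\ge\frac{N^{r+1}}{K^r}.
\]
Take $\pi(y):=\deg(y)^r/S$. By \eqref{eq:g} we have $g_j\le g_r\le K^r/N$ for all $j\le r$. Apply Lemma~\ref{lem:hiding} with $\eta:=1/(4e(H))$. If $Np^r\ge2^{r+3}n^2$, then $\Pr(\mathcal E)\ge1/2$. Conditioned on $\mathcal E$, the homomorphism $x$ is a random placement with $\gamma_v(x)\le2\eta^{-r}K^r/N$ for every $r$-mobile $v$.
\end{proof}

\subsection{Which graph is easiest?}\label{ssec:easiest}

Recall that $\val_H(N,p)$ is the largest value of a graph with $N$ vertices and density at least $p$.

\begin{theorem}\label{thm:order}
Let $H$ be bipartite without isolated vertices, and let $\alpha\le\beta=\Delta$. Put $r:=\Delta$ if $\alpha<\beta$, and $r:=\Delta+1$ if $\alpha=\beta$. There are constants $c,C>0$ such that for all $N\ge2$ and $0<p\le1/2$,
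\[
c\min\left\{1,\frac1{Np^\Delta}\right\}\le\val_H(N,p)\le C\min\left\{1,\frac1{Np^r}\right\}.
\]
\end{theorem}

\begin{proof}
All players are $r$-mobile. If $Np^r\ge C_0$, then Lemma~\ref{lem:sum} and Proposition~\ref{prop:mobile} give $\val_H(N,p)\le nC_0/(Np^r)$. Otherwise this inequality is trivial, since values are at most $1$. The upper bound follows.

For the lower bound we use a theorem of Koll\'ar, R\'onyai and Szab\'o \cite{KRS96}. Let $\Nm$ be the norm from $\mathbb F_{q^\Delta}$ to $\mathbb F_q$. For distinct $y_1,\ldots,y_\Delta\in\mathbb F_{q^\Delta}$ and any $c_1,\ldots,c_\Delta\in\mathbb F_q$, the system $\Nm(w+y_i)=c_i$, $1\le i\le\Delta$, has at most $\Delta!$ solutions $w\in\mathbb F_{q^\Delta}$.

Choose a prime $q$ with $N^{1/\Delta}\le q\le2N^{1/\Delta}$, a set $V\subseteq\mathbb F_{q^\Delta}$ of size $N$, and a uniformly random set $L\subseteq\mathbb F_q$ of size $\ell:=\lceil2pq\rceil\le q$. Join distinct $w,y\in V$ if $\Nm(w+y)\in L$. Every pair is joined with probability at least $2p$, so for some $L$ the density is at least $p$. Any $\Delta$ distinct vertices have at most $\Delta!\,\ell^\Delta=O(1+Np^\Delta)$ common neighbours. Now apply Lemma~\ref{lem:clocks}.
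\end{proof}

If the two maximum degrees differ by at least $2$, the players in $A$ become negligible and we get the constant as well.

\begin{theorem}\label{thm:sharp}
Let $H$ be bipartite without isolated vertices, and let $\alpha+2\le\beta=\Delta$. Suppose that $N\to\infty$, $p\to0$ and $Np^\Delta\to\infty$. Then
\[
\val_H(N,p)\le(1+o(1))\frac m{Np^\Delta}.
\]
If moreover $Np^\Delta/\log N\to\infty$, then equality holds, and with probability tending to $1$ the binomial random graph $G(N,p)$ has value $(1+o(1))m/(Np^\Delta)$.
\end{theorem}

\begin{proof}
Fix $0<\varepsilon<1/n^2$, and let $G$ have density at least $p$. We use the construction of Section~\ref{ssec:hiding} with $K:=1/(\varepsilon p)$ and
\[
\pi(y):=\frac{\deg(y)^\Delta}S,\qquad S:=\sum_{y\in Y}\deg(y)^\Delta ,
\]
so that $g_\Delta\le N^\Delta/S$ by \eqref{eq:g}. The choice of $Y$ depends on the degrees of $G$.

Suppose first that the degrees greater than $pN/\varepsilon^2$ sum to at least $\varepsilon pN^2$. Let $Y$ consist of the corresponding vertices. Then
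\[
S\ge\varepsilon pN^2\left(\frac{pN}{\varepsilon^2}\right)^{\Delta-1}\ge\frac{N(pN)^\Delta}\varepsilon,
\qquad\text{and so}\qquad
\sum_{b\in B}g_{\deg(b)}\le\frac{n\varepsilon}{Np^\Delta}\le\frac m{Np^\Delta}.
\]

Otherwise, let $Y$ consist of the vertices with $\varepsilon pN\le\deg(y)\le pN/\varepsilon^2$. Their degrees sum to at least $(1-2\varepsilon)pN^2$, so $S\ge N((1-2\varepsilon)pN)^\Delta$ by convexity. Furthermore, \eqref{eq:g} gives $g_{\Delta-1}\le(p/\varepsilon^2)N^\Delta/S$. As $p\to0$, the players in $B$ of degree less than $\Delta$ are negligible.

In both cases we have
\[
\sum_{b\in B}g_{\deg(b)}\le\frac{(1-2\varepsilon)^{-\Delta}m+o(1)}{Np^\Delta},
\]
uniformly in $G$. Apply Lemma~\ref{lem:hiding} with $\eta:=\varepsilon$. The bound for a player in $A$ is at most $\varepsilon^{-\alpha}K^{\alpha+1}/N$, which is $o(1/(Np^\Delta))$ because $\alpha+1<\Delta$. Since $Np^\Delta\to\infty$, we also have $\Pr(\mathcal E)\ge1-\varepsilon\,e(H)-o(1)$. Conditioning on $\mathcal E$ and using Lemma~\ref{lem:sum}, we obtain
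\[
Np^\Delta\val_H(G)\le\frac{(1-2\varepsilon)^{-\Delta}m}{1-\varepsilon\,e(H)}+o(1).
\]
Letting $\varepsilon\to0$ proves the upper bound.

Now let $Np^\Delta/\log N\to\infty$. By Chernoff's inequality and a union bound, with probability tending to $1$ the graph $G(N,p)$ has density $(1+o(1))p$, and any $\Delta$ of its vertices have at most $(1+o(1))Np^\Delta$ common neighbours. Lemma~\ref{lem:clocks} and the upper bound then determine its value. The same applies to $G(N,(1+\varepsilon)p)$, whose density is at least $p$ with probability tending to $1$. As $\varepsilon$ is arbitrary, this gives the lower bound for $\val_H(N,p)$.
\end{proof}

For some graphs with $\alpha=\beta$, counting in the manner of \cite{GJLX23} closes the gap. Let $t(F,G)$ be the proportion of maps $V(F)\to V$ that are homomorphisms. Following Conlon and Lee \cite{CL24}, we call $H$ \emph{dominating} if $t(F,G)\le t(H,G)^{e(F)/e(H)}$ for all subgraphs $F$ of $H$ and all $G$. By results of Hatami \cite{H10}, even cycles, complete bipartite graphs and hypercubes are dominating.

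\begin{proposition}\label{prop:dominating}
If $H$ is dominating, then Theorem~\ref{thm:order} holds with $r=\Delta$, and Theorem~\ref{thm:sharp} holds without the condition on $\alpha$.
\end{proposition}

\begin{proof}
The proofs of the lower bounds did not involve $\alpha$. For the upper bounds, let $x$ be a uniformly random homomorphism from $H$ to $G$. Since $p\le t(K_2,G)\le t(H,G)^{1/e(H)}$, every $v$ and $f$ satisfy
\[
\Pr\bigl(x_v=f(x_{-v})\bigr)\le\frac{t(H-v,G)}{N\,t(H,G)}\le\frac{t(H,G)^{-\deg(v)/e(H)}}N\le\frac1{Np^{\deg(v)}}.
\]
In particular, $x$ is injective with probability at least $1-n^2/(Np^\Delta)$. We may assume that $Np^\Delta\ge2n^2$. Now condition on injectivity and apply Lemma~\ref{lem:sum}.
\end{proof}

\begin{remark}
In a variant mentioned in \cite{GM13}, the players do not know who plays which vertex of $H$. This cannot increase the value. It decreases the value at most by the factor $n!$, since the players can agree on a random assignment and act as if it were the true one. So Theorem~\ref{thm:order} holds for this variant, too.
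\end{remark}

\section{Multiplayer game without mistakes}\label{sec:certain}

\subsection{How many edges are possible?}\label{ssec:edges}

For $\Delta$-regular bipartite $H$, inequality \eqref{eq:blowup} and F\"uredi's theorem give $\win_H(N)=O(N^{2-1/(2\Delta)})$. We will see that the correct denominator is $\Delta+O(1)$ if the girth of $H$ is large. For the lower bound we have to show that stalemates need many edges. A vertex of very large degree can offer a move to many players at once, so the proof first lets the players occupy such vertices.

\begin{lemma}\label{lem:dense}
Let $\Delta\ge3$, and let $H$ be a connected $\Delta$-regular bipartite graph of girth greater than $12\Delta^3$. If a bipartite graph $G$ has a stalemate, then for some $s$ with $n\le s\le\Delta n$ it has a subgraph with $s$ vertices and at least $(\Delta-1)s$ edges.
\end{lemma}

\begin{proof}
Take an inclusion-minimal stalemate $\mathcal S$. Any two of its members are linked by moves within $\mathcal S$. Let $\Gamma$ be the union of the corresponding copies of $H$. Walk through all of $\mathcal S$ by moves and list the vertices of $\Gamma$ in the order in which they appear. Every vertex after the first $n$ has at least $\Delta$ earlier neighbours. If $\Gamma$ has at least $\Delta n$ vertices, then the first $\Delta n$ of them span at least $(\Delta-1)\Delta n$ edges and we are done. So we may assume that $\Gamma$ has fewer than $\Delta n$ vertices. We may also assume that it has fewer than $\Delta^2n$ edges, since otherwise $\Gamma$ itself is the required subgraph. From now on, adjacency of positions refers to $\Gamma$, and all moves are within $\mathcal S$.

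Call a vertex of degree at least $4\Delta^3$ a \emph{hub}. There are fewer than $n/(2\Delta)$ hubs. Choose $x\in\mathcal S$ with as many players on hubs as possible. Let $X$ be the set of positions in $x$, and let $R$ be the set of players who are not on hubs. Then $n-|R|<n/(2\Delta)$.

For every $v\in R$, start from $x$ and let $v$ move to a vertex $y_v$. For every neighbour $u\in R$ of $v$, start from this new placement and let $u$ move to a vertex $z_{vu}$. Let $W$ be the set of all vertices $y_v$ and $z_{vu}$. By the choice of $x$, it contains no hub. It is also disjoint from $X$. Indeed, by injectivity the only possible coincidence is $z_{vu}=x_v$, and then $x_v$, $y_v$ and $x_u$ would form a triangle. We count the edges inside $X\cup W$, starting with
\begin{equation}\label{eq:XX}
e(X)\ge\frac{\Delta n}2 .
\end{equation}

For $w\in W$, let $U_w$ be the non-empty set of players $u$ such that $y_u=w$ or $z_{vu}=w$ for some $v$. Every $u\in U_w$ has at least $\Delta-1$ neighbours whose positions in $x$ are adjacent to $w$, and it has $\Delta$ such neighbours if $y_u=w$. Since $H$ is connected and $G$ is bipartite, $U_w$ lies in one class of $H$. Since $w$ is not a hub, double counting gives $(\Delta-1)|U_w|\le\Delta\cdot4\Delta^3$, so $|U_w|\le6\Delta^3$. By the girth assumption, the edges of $H$ incident to $U_w$ form a forest.

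Let $\rho_w$ be the number of $v\in R$ with $y_v=w$, and let $d_w$ be the number of neighbours of $w$ in $X$. At least $(\Delta-1)|U_w|+\rho_w$ edges of the forest join $U_w$ to the players on these neighbours. On the other hand, there are at most $|U_w|+d_w-1$ such edges. Hence $d_w\ge(\Delta-2)|U_w|+\rho_w+1$. With $\sigma:=\sum_{w\in W}(|U_w|-1)$, summation gives
\begin{equation}\label{eq:XW}
e(X,W)\ge(\Delta-1)|W|+(\Delta-2)\sigma+|R| .
\end{equation}

Let $R'\subseteq R$ be a maximal set on which $v\mapsto y_v$ is injective, and put $\tau:=|R|-|R'|$. Then $\tau\le\sigma$ and $\tau\le|R|$. The number of ordered pairs $(v,u)$ of adjacent players with $v\in R'$ and $u\in R$ is at least
\[
\Delta|R'|-\Delta(n-|R|)\ge(\Delta-1)n-\Delta\tau .
\]
For $w\in W$, consider those pairs with $z_{vu}=w$, and let $V_w$ be the set of their first entries. The pairs are edges of a forest between $V_w$ and $U_w$, so there are at most $|V_w|+|U_w|-1$ of them. The vertices $y_v$ with $v\in V_w$ are distinct neighbours of $w$ in $W$. Therefore
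\begin{equation}\label{eq:WW}
2e(W)\ge\sum_{w\in W}|V_w|\ge(\Delta-1)n-\Delta\tau-\sigma .
\end{equation}

Combining \eqref{eq:XX}, \eqref{eq:XW} and \eqref{eq:WW}, we find
\[
e(X\cup W)-(\Delta-1)(n+|W|)\ge\left(\Delta-\frac52\right)\sigma+|R|-\frac{\Delta\tau}2\ge\frac{\Delta-3}2\,\tau\ge0 .
\]
As $X\cup W\subseteq V(\Gamma)$, this set spans the required subgraph.
\end{proof}

\begin{theorem}\label{thm:winnable}
Let $H$ be bipartite without isolated vertices and of maximum degree $\Delta$.
\begin{enumerate}
\item We have $\win_H(N)=O(N^{2-1/(\Delta+1)})$. If $\alpha\neq\beta$, then $\win_H(N)=O(N^{2-1/\Delta})$.
\item If $\Delta\ge3$ and $H$ is $\Delta$-regular of girth greater than $12\Delta^3$, then
\[
\win_H(N)\ge\left(\tfrac14-o(1)\right)N^{2-1/(\Delta-1)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Name the classes so that $\alpha\le\beta$, and let $r$ be as in Theorem~\ref{thm:order}. A winnable graph has value $1$. By Lemma~\ref{lem:sum} and Proposition~\ref{prop:mobile}, its density $p$ satisfies $Np^r\le nC_0$.

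(ii) A stalemate for $H$ restricts to a stalemate for each component, so we may assume that $H$ is connected. Take a random bipartite graph with classes of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ and edge probability $p:=N^{-1/(\Delta-1)}$. The expected number of subgraphs with $s$ vertices and exactly $(\Delta-1)s$ edges, where $n\le s\le\Delta n$, is at most
\[
\sum_{s=n}^{\Delta n}N^s\,2^{s^2}p^{(\Delta-1)s}=O(1).
\]
Delete one edge from each of them. The expected number of remaining edges is $(1/4-o(1))pN^2$. The remaining graph has no stalemate by Lemma~\ref{lem:dense}, so it is winnable by Lemma~\ref{lem:stalemate}.
\end{proof}

\subsection{Moving the players}\label{ssec:moving}

Finally, we turn the uncertainty of the players into an embedding theorem. Here the degrees in $A$ may be arbitrarily large.

\begin{definition}
Let $r\ge\beta$. Start with the graph $H$ and put every player on their own vertex. In one step, choose an $r$-mobile player $v$, add a new vertex joined to the current positions of the neighbours of $v$ in $H$, and move $v$ there. A graph obtained after finitely many steps is an \emph{$r$-trace} of $H$.
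\end{definition}

\begin{theorem}\label{thm:rich}
Let $H$ be bipartite without isolated vertices, and let $r$ be an integer such that all degrees in $B$ are at most $r$. There is a constant $C=C(H,r)$ such that the following holds for every integer $k\ge1$ and every graph $G$ with $N$ vertices and at least $Ck^{1/r}N^{2-1/r}$ edges.
\begin{enumerate}
\item There is a non-empty family of placements such that, for each member and each $r$-mobile player, at least $k$ members give this player the same view.
\item $G$ contains every $r$-trace of $H$ with at most $k$ vertices.
\end{enumerate}
In particular, $\ex(N,F)=O(N^{2-1/r})$ for every fixed $r$-trace $F$ of $H$.
\end{theorem}

\begin{proof}
(i) Choose $C$ so large that the density $p$ of $G$ satisfies $Np^r>C_0nk$. Suppose that there is no such family. Start with the set of all placements. As long as it is non-empty, some $r$-mobile player has a view that occurs in at least one but fewer than $k$ of the remaining placements. Record the positions of this player in these placements as a list for this view, and delete the placements. No view of a player is treated twice.

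In the end, every placement has an $r$-mobile player whose position is on the list for their view. For the random placement of Proposition~\ref{prop:mobile}, this has probability at most $nkC_0/(Np^r)<1$, a contradiction.

(ii) We argue as in \cite{GJLX23}. Embed $H$ by a member of the family from (i), and follow the steps that build the trace. Before each step, fewer than $k$ vertices of $G$ have been used. So the chosen player can move, within the family, to a vertex that has not been used yet.
\end{proof}

Every $r$-trace is bipartite and $r$-degenerate, and $O(N^{2-1/r})$ is the bound that Erd\H{o}s \cite{E67} proposed for such graphs. With no step at all, Theorem~\ref{thm:rich} is F\"uredi's theorem. Other extensions of that theorem, which are built along trees, can be found in \cite{GJN22,JL23,WY26}.

\begin{example}
Let $r\ge3$, and let $H$ be any bipartite graph in which the vertices of $A$ have degree $r-1$ and those of $B$ have degree $r$. Stack a fixed number of rows, at least four, that are alternately copies of $A$ and of $B$, and join consecutive rows by a copy of $H$. The resulting graph $F$ is an $r$-trace: move all players in $A$, then all players in $B$, and so on. Hence $\ex(N,F)=O(N^{2-1/r})$. The maximum degrees in the two classes of $F$ are $2r-2$ and $2r$, so F\"uredi's theorem gives only $O(N^{2-1/(2r-2)})$.

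The exponent in Theorem~\ref{thm:rich} cannot be lowered if some player in $B$ has degree $r$. Moving this player $r!$ times in a row creates a $K_{r,r!+1}$, and $\ex(N,K_{r,r!+1})=\Omega(N^{2-1/r})$ by \cite{KRS96}.
\end{example}

\section{Further directions}\label{sec:future}

The main question left open is whether $\val_H(N,p)=O(1/(Np^\Delta))$ also holds whenever $\alpha=\beta$. Proposition~\ref{prop:dominating} confirms this for dominating graphs. In general, the additional factor $1/p$ in Theorem~\ref{thm:order} is the price of the auxiliary vertex $t$, and we do not know whether some graphs $G$ really force it. For $\alpha=\beta-1$ we know the order of magnitude, but not whether the random graph is asymptotically the easiest one.

For regular $H$ of large girth, Theorem~\ref{thm:winnable} places the exponent of $\win_H(N)$ between $2-1/(\Delta-1)$ and $2-1/(\Delta+1)$. It is natural to ask whether it approaches $2-1/\Delta$ as the girth grows.

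\end{document}
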